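\documentclass[12pt,oneside]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Nrm}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wkto}{\rightsquigarrow}
\newcommand{\pto}{\xrightarrow{\mathrm{P}}}

\begin{document}

\title[Higher-Order Affinity Conditions]{Higher-Order Affinity Conditions for Central Limit Theorems with Dependent Triangular Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chandrasekhar, Jackson, McCormick and Thiyageswaran proved a central limit theorem under three conditions on affinity sets. We prove a theorem of which theirs, for scalars, is the lowest-order case. The third-moment condition may be replaced by one of any fixed order. Their condition across affinity sets may be traded for covariance bounds on local products. Small correlations between all pairs may carry a fixed share of the variance, and the data may arrive in adaptively chosen waves. The theorem contains the martingale central limit theorem, which those authors identify as outside their framework, and Janson's criterion for dependency graphs. It also repairs their multivariate statement, to which we give a counterexample. If $\delta$ is the total error in our conditions, the Kolmogorov distance to the normal law for a single wave is $O((\log(1/\delta))^{-1/2})$, and this is optimal at every order above the lowest. We apply the result to completely randomized and adaptive experiments with spillovers.\\
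{\bf Keywords:} Central limit theorem, affinity sets, Stein's method, Marcinkiewicz's theorem
\end{abstract}

\maketitle

\section{Introduction}

Inference from a single network, market or region needs a central limit theorem for sums in which any two terms may be dependent. \citet{CJMT}, henceforth CJMT, give one that assumes no geometry. Each centered scalar $Z_i$ is assigned an \emph{affinity set} $\A_i\ni i$. Write $Z_{\A_i}$ and $\mathbf Z_{-i}$ for the sums inside and outside this set, and let $\Omega_n=\sum_i\E[Z_iZ_{\A_i}]$. Their Theorem 1, which builds on \citet{CJ}, gives $\Omega_n^{-1/2}\sum_iZ_i\wkto\Nrm(0,1)$ when
\begin{equation}\label{old}
\begin{gathered}
\sum_i\E\big[|Z_i|Z_{\A_i}^2\big]=o(\Omega_n^{3/2}),\qquad
\var\Big(\sum_iZ_iZ_{\A_i}\Big)=o(\Omega_n^2),\\
\sum_i\E\big|\mathbf Z_{-i}\,\E[Z_i\mid\mathbf Z_{-i}]\big|=o(\Omega_n).
\end{gathered}
\end{equation}

Several common situations fall outside \eqref{old}. For observations of order one, the first condition typically forces the variance to grow faster than $n^{2/3}$. The third requires the covariance outside the affinity sets to be negligible, and this can fail merely because an experiment treats a fixed number of units. CJMT also point out that martingales are not covered. We give one theorem that removes these three restrictions.

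The idea is as follows. In Stein's method one expands $\E[We^{\ii tW}]$, where $W$ is the normalized sum, and shows that its characteristic function nearly solves $\phi'=-t\phi$. We expand to an arbitrary order $k$ and obtain $\phi'\approx P'\phi$ for a polynomial $P$. Our hypotheses impose no bound on the higher coefficients of $P$. These coefficients nevertheless tend to zero, because $\phi$ is positive definite. The approximate equation is also preserved when conditional characteristic functions are multiplied, and this is what admits martingales.

The ingredients have a long history. The method is due to \citet{Stein}, and its characteristic function form, with iterated neighborhoods, to \citet{Tikh}. Related expansions appear in \citet{BKR}, \citet{RR} and \citet{LA}. Replacing a neighborhood sum by a general perturbation is the idea behind the Stein couplings of \citet{CR}. We pass from conditional to unconditional laws by the principle of conditioning \citep{Jak}. \citet{Mar} proved that $e^P$ is not a characteristic function when $\deg P>2$. Logarithmic stability estimates for his theorem go back to \citet{Sap} and \citet{Gol}, and we do not claim that phenomenon as new. We prove the version we need directly. \citet{MS} and \citet{EF} give stability results under hypotheses on complex zeros, which are not available here.

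The closest use of Marcinkiewicz's theorem is by \citet{Janson88}. He showed that uniformly bounded variables with a dependency graph of degree $D$ and total variance $\sigma^2$ have an asymptotically normal sum if $nD^{r-1}=o(\sigma^r)$ for some integer $r\ge3$. \citet{Mik}, \citet{Feray} and \citet{BYY} extend this approach. Their proofs bound cumulants of all large orders, whereas under our conditions such cumulants need not exist. In the other direction, recent results obtained by Stein's method have strong rates but use low-order conditions. See \citet{CSZ} for local dependence, \citet{Janisch} for dependency graphs, and \citet{CXY}, whose rates under mixing assume a variance exponent above $2/3$.

What is new, to our knowledge, is a normality criterion of arbitrary order that assumes no independence, mixing or cumulant bounds, its extension to adaptive waves, and its exact rate. Section \ref{sec:thm} states the theorem and shows in what sense it is sharp. Section \ref{sec:models} checks its conditions for standard models of dependence, and Section \ref{sec:apps} treats experiments with spillovers. Section \ref{sec:disc} describes its limits. The main proofs are in the Appendix.

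\section{The Theorem}\label{sec:thm}

Row $n$ of the array consists of random vectors $Z_1,\dots,Z_n\in\mathbb R^p$, with sum $S^n$. The indices are partitioned into \emph{waves} $I_1,\dots,I_T$, and there are $\sigma$-fields $\F_0\subset\dots\subset\F_T$. A subscript $\tau$ on $\E$, $\var$ or $\cov$ denotes conditioning on $\F_{\tau-1}$. For $i\in I_\tau$, we assume that $Z_i$ is $\F_\tau$-measurable and $\E_\tau Z_i=0$. By \emph{a single wave} we mean that $T=1$ and $\F_0$ is trivial, so that the array is an arbitrary centered one, as in CJMT.

Fix integers $k\ge2$, the \emph{order}, and $1\le q\le k$, the \emph{depth}. Everything except $p$, $k$ and $q$ may depend on $n$. Assume $\E|Z_i|^k<\infty$. Let $\Omega_n$ be a deterministic positive definite matrix. For a unit vector $c\in\mathbb R^p$, put
\[
\xi_i=c'\Omega_n^{-1/2}Z_i,\qquad W_\tau=\sum_{i\in I_\tau}\xi_i,\qquad W=\sum_\tau W_\tau .
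\]

\subsection{Affinity Sets}

We attach affinity sets to observations and also to their local products, which we index by \emph{clusters}. Each cluster $\gamma$ of wave $\tau$ has a depth, a degree $|\gamma|\le k$, and a variable $U_\gamma$ with $\E_\tau U_\gamma=0$. They are defined recursively.

\begin{enumerate}
\item The clusters of depth one are the indices $i\in I_\tau$. They have degree one, and $U_i=\xi_i$.
\item For each cluster $\gamma$ of depth at most $q$, the researcher chooses an \emph{affinity set}. This is a finite family $(y_j)_{j\in\A_\gamma}$ of real random variables with finite $k$th moments. Its sum is denoted $Y_\gamma$.
\item For $1\le m\le k-|\gamma|$ and $(j_1,\dots,j_m)\in\A_\gamma^m$, this cluster has a child $\gamma'=(\gamma;j_1,\dots,j_m)$. The child is one level deeper, has degree $|\gamma|+m$, and has
\begin{equation}\label{child}
U_{\gamma'}=\frac{(-1)^{m+1}}{m!}\Big(U_\gamma y_{j_1}\cdots y_{j_m}-\E_\tau[U_\gamma y_{j_1}\cdots y_{j_m}]\Big).
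\end{equation}
\end{enumerate}

The aim is to make $W_\tau-Y_\gamma$ nearly unrelated to $U_\gamma$. We call an affinity set \emph{ordinary} if $y_j=\xi_j$ and $\A_\gamma\subset I_\tau$ contains the indices occurring in $\gamma$. The sets of CJMT are ordinary. Section \ref{sec:apps} uses sets built with auxiliary randomization.

Let $\Gamma_\tau$ be the set of clusters of wave $\tau$ with depth at most $q$. Let $V_{\tau,m}$ be the sum of the $U_\gamma$ over the clusters of that wave with depth $q+1$ and degree $m$. If $q=k$ there are no such clusters, and $V_{\tau,m}=0$. If $q=1$, then $\Gamma_\tau=I_\tau$ and
\begin{equation}\label{Vone}
V_{\tau,m}=\frac{(-1)^m}{(m-1)!}\sum_{i\in I_\tau}\big(\xi_iY_i^{m-1}-\E_\tau[\xi_iY_i^{m-1}]\big).
\end{equation}

\subsection{The Central Limit Theorem}

We require $\Omega_n$ to match the covariance within affinity sets:
\begin{equation}\label{norm}
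\delta_0:=\Big|\sum_\tau\sum_{i\in I_\tau}\E_\tau[\xi_iY_i]-1\Big|\pto0 .
\end{equation}
In the setting of \eqref{old}, $\delta_0=0$ by the definition of $\Omega_n$.

The first assumption limits the size of the affinity sets. It involves only truncated moments of total order $k+1$.

\begin{assumption}[Control within affinity sets]\label{one}
\[
\delta_1:=\sum_\tau\sum_{\gamma\in\Gamma_\tau}\E_\tau\Big[|U_\gamma|\,|Y_\gamma|^{k-|\gamma|}\,(1\wedge|Y_\gamma|)\Big]\pto0 .
\]
\end{assumption}

The second asks the products left at the end of the recursion to cancel across affinity sets. Waves with a small sum are discounted. The assumption is vacuous when $q=k$.

\begin{assumption}[Control across affinity sets]\label{two}
\[
\delta_2:=\sum_\tau\sum_{m=2}^k\E_\tau\big[|V_{\tau,m}|\,(1\wedge|W_\tau|)\big]\pto0 .
\]
\end{assumption}

The third bounds the covariance of each cluster with functions of what remains once its affinity set is removed.

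\begin{assumption}[Control outside affinity sets]\label{three}
\[
\delta_3:=\sum_\tau\sum_{\gamma\in\Gamma_\tau}\ \sup_{t\in\mathbb R}\frac{\big|\cov_\tau\big(U_\gamma,e^{\ii t(W_\tau-Y_\gamma)}\big)\big|}{1+|t|}\pto0 .
\]
\end{assumption}

\begin{theorem}\label{clt}
Suppose that, for some $k$ and $q$ and for every fixed unit vector $c$, there are affinity sets satisfying \eqref{norm} and Assumptions \ref{one}--\ref{three}. Then $\Omega_n^{-1/2}S^n\wkto\Nrm(0,I_p)$.
\end{theorem}

At depth one the theorem can be stated using only the objects of CJMT.

\begin{corollary}\label{cor:one}
Consider a single wave with index sets $\A_i\ni i$. Let $\Omega_n$ be the symmetric part of $\sum_i\E[Z_iZ_{\A_i}']$, assumed positive definite, and let a tilde denote multiplication by $\Omega_n^{-1/2}$. Suppose that for some $k\ge2$:
\begin{itemize}
\item[(i)] $\sum_i\E\big[|\tilde Z_i|\,|\tilde Z_{\A_i}|^k\big]\to0$;
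\item[(ii)] for $1\le m<k$, the variance of each entry of $\sum_i\tilde Z_i\otimes\tilde Z_{\A_i}^{\otimes m}$ tends to zero;
\item[(iii)] $\sum_i\E\big[|\tilde{\mathbf Z}_{-i}|\,|\E[\tilde Z_i\mid\mathbf Z_{-i}]|\big]\to0$.
\end{itemize}
Then $\Omega_n^{-1/2}S^n\wkto\Nrm(0,I_p)$.
\end{corollary}

For $p=1$ and $k=2$, these are exactly the conditions \eqref{old}.

For $p\ge2$, the version of CJMT that we cite sums each expression in \eqref{old} over all coordinates and compares it with a power of $\|\Omega_n\|_F$. This tests only one direction and is not sufficient. To see this, let $\eta_i,\varepsilon_i$ be independent fair signs, and let $\zeta$ be independent of them and uniform on $\{0,\sqrt2\}$. Put
\[
Z_i=(\eta_i+\zeta\varepsilon_i,\ \eta_i-\zeta\varepsilon_i)',\qquad \A_{(i,1)}=\A_{(i,2)}=\{(i,1),(i,2)\}.
\]
Then $\Omega_n=2nI_2$, and each affinity set sums to $2\eta_i$. The three sums in their assumptions are therefore $O(n)$, $\var(\sum_i4\eta_i^2)=0$ and $0$. Yet the two coordinates of $S^n$ coincide with probability at least $1/2$. Corollary \ref{cor:one} with $k=2$ is a corrected statement.

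At full depth, no variance has to be computed. Recall that the strong mixing coefficient of two $\sigma$-fields is the supremum of $|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|$ over events $A$ in the first and $B$ in the second.

\begin{corollary}\label{cor:full}
Let $r>2$ and $k=q=\lceil r\rceil-1$. Suppose there are deterministic $D\ge1$, $s>0$ and $\alpha\ge0$ such that, in each wave $\tau$ and conditionally on $\F_{\tau-1}$:
\begin{itemize}
\item[(i)] each affinity set has at most $D$ members;
\item[(ii)] each $\xi_i$ and each $y_j$ has $L^r$ norm at most $1/s$;
\item[(iii)] the strong mixing coefficient between $U_\gamma$ and $W_\tau-Y_\gamma$ is at most $\alpha$.
\end{itemize}
Then $\delta_2=0$ and
\begin{equation}\label{full}
\delta_1+\delta_3\le C_r\Big(\frac{nD^{r-1}}{s^r}+\frac{n\alpha^{1-1/r}}{s}\Big).
\end{equation}
Hence Theorem \ref{clt} applies if, for each $c$, \eqref{norm} holds and this bound tends to zero.
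\end{corollary}

\subsection{Rates and Sharpness}

Let $\delta=\delta_0+\delta_1+\delta_2+\delta_3$, and let $d_K(W)$ be the Kolmogorov distance between the law of $W$ and $\Nrm(0,1)$.

\begin{theorem}\label{rate}
Consider a single wave.
\begin{itemize}
\item[(a)] For all $k$ and $q$, we have $d_K(W)\le C_k/\sqrt{\log(2+1/\delta)}$. If $k=2$, then $d_K(W)\le C\sqrt\delta$.
\item[(b)] For each $k\ge3$ and $q=1$, there are arrays with ordinary affinity sets such that $\delta\to0$ and $d_K(W)\ge c_k/\sqrt{\log(2+1/\delta)}$, where $c_k>0$.
\end{itemize}
\end{theorem}

One might hope to raise the order in the first condition of \eqref{old} while leaving the other two unchanged. This is impossible, so the extra variances in Corollary \ref{cor:one}(ii) cannot simply be omitted.

\begin{proposition}\label{need}
Let $f$ be any smooth, compactly supported density with mean zero and variance one. There are scalar arrays with $\Omega_n=1$ that satisfy conditions (i) with $k=3$, (ii) with $m=1$, and (iii) of Corollary \ref{cor:one}, and whose sums converge in law to $f$.
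\end{proposition}

\section{Models of Dependence}\label{sec:models}

In this section and the next, $\lambda_n$ is the smallest eigenvalue of $\Omega_n$. For a single wave we take $\Omega_n=\var(S^n)$.

\subsection{Martingales}

\subsubsection{Environment}
Let $(\xi_\tau,\F_\tau)$ be a square-integrable martingale difference array. Assume, as in \citet{Brown}, that $\sum_\tau\E_\tau\xi_\tau^2\pto1$ and that $\sum_\tau\E_\tau[\xi_\tau^2\mathbf 1\{|\xi_\tau|>\eta\}]\pto0$ for every $\eta>0$.

\subsubsection{Application of Theorem \ref{clt}}
Let each observation be its own wave and its own affinity set, and take $(k,q)=(2,1)$. Then \eqref{norm} is the first hypothesis, and $\delta_3=0$ because $W_\tau-Y_\tau=0$. For every $\eta>0$,
\[
\delta_1=\sum_\tau\E_\tau[\xi_\tau^2(1\wedge|\xi_\tau|)]\le\eta\sum_\tau\E_\tau\xi_\tau^2+\sum_\tau\E_\tau[\xi_\tau^2\mathbf 1\{|\xi_\tau|>\eta\}],
\]
so $\delta_1\pto0$. Two increasing functions of $|\xi_\tau|$ are nonnegatively correlated, and hence
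\[
\delta_2\le\delta_1+\sum_\tau\E_\tau[\xi_\tau^2]\,\E_\tau[1\wedge|\xi_\tau|]\le2\delta_1 .
\]
Thus Theorem \ref{clt} contains the martingale central limit theorem, with no extra moment assumption.

\subsection{Dependency Graphs}

\subsubsection{Environment}
Suppose that disjoint sets of observations are independent whenever no edge of a given graph joins them. Let each closed neighborhood have at most $D$ vertices, and let $\E|Z_i|^r\le C$ for some $r>2$.

\subsubsection{Application of Theorem \ref{clt}}
Let $\A_\gamma$ be the union of the closed neighborhoods of the indices in $\gamma$. It has at most $kD$ members, and $\alpha=\delta_0=0$. By Corollary \ref{cor:full}, the condition $nD^{r-1}=o(\lambda_n^{r/2})$ suffices. This recovers the criterion of \citet{Janson88}.

No choice of sets obtains this from \eqref{old}. Adapting Example 5.1 of \citet{Janson21}, take $Z_i=\varepsilon_i-\varepsilon_{i-1}+n^{(\nu-1)/2}\eta_i$, where $0<\nu\le2/3$ and all $\varepsilon_i,\eta_i$ are independent and uniform on $[-1,1]$. The variance of $S^n$ is of order $n^\nu$, so our condition holds with $r>2/\nu$. However, every nonempty subsum has a density bounded by $1/2$. Both $|Z_i|$ and $|Z_{\A_i}|$ then exceed $1/4$ with probability at least $1/2$, so the first sum in \eqref{old} is at least $n/128$. The third condition in \eqref{old} forces the normalizer there to be asymptotic to $\var(S^n)$. The two conditions are therefore incompatible.

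\subsection{Random Fields}

\subsubsection{Environment}
Place the observations at sites in $\mathbb R^d$ that are at least one unit apart, and let $\E|Z_i|^r\le C$ with $r>2$. Consider any set of at most $\lceil r\rceil-1$ observations. Suppose that its strong mixing coefficient with all the observations at distance at least $u$ from it is at most $Cu^{-\beta}$, where $\beta>dr/(r-2)$.

\subsubsection{Application of Theorem \ref{clt}}
Put $u=n^{1/(d+\beta)}$ and $\kappa=2(d+\beta/r)/(d+\beta)<1$. Let $\A_\gamma$ consist of the sites within distance $u$ of a site of $\gamma$. In Corollary \ref{cor:full} we may take $D=O(u^d)$, $\alpha=O(u^{-\beta})$ and $s\asymp\lambda_n^{1/2}$. The two terms in \eqref{full} are then $O((n^\kappa/\lambda_n)^{r/2})$ and $O((n^\kappa/\lambda_n)^{1/2})$. Summing the covariance inequality \eqref{dav} over pairs more than $u$ apart gives
\[
\delta_0=O\big(nu^{d-\beta(1-2/r)}/\lambda_n\big)=O(n^\kappa/\lambda_n).
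\]
So the sum is asymptotically normal whenever $\lambda_n/n^\kappa\to\infty$. The exponent $\kappa$ is arbitrarily small for large finite $r$ and $\beta$.

\section{Applications}\label{sec:apps}

\subsection{Spillovers under Complete Randomization}\label{sec:perm}

\subsubsection{Environment}
Let $\pi$ be a uniform random permutation of $n$ units. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent shocks, independent of $\pi$, and write $x_j=(\pi(j),\varepsilon_j)$. Consider centered outcomes
\[
Z_i=g_i\big((x_j)_{j\in N_i}\big),
\]
where $|N_i|\le a$ and each unit lies in at most $b$ of the sets $N_i$. Treating the units with $\pi(j)\le n_1$ gives a completely randomized design. The $Z_i$ can then be the centered terms of a Horvitz--Thompson estimator under an exposure mapping \citep{AS}. They can also be centered infection indicators in a finite-horizon diffusion with exactly $n_1$ seeds.

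Here the correlations between distant units matter. Suppose half the units are treated, $Z_i=\pm1$ records the treatment of $i$ for $i\le n/2$, and $Z_i=0$ otherwise. Distinct nonzero terms have covariance $-1/(n-1)$, so $\var(S^n)\sim n/4$. Ordinary sets with $\max_i|\A_i|=o(n)$ give $\sum_i\E[Z_iZ_{\A_i}]\sim n/2$, and the third condition of \eqref{old} fails.

\subsubsection{Application of Theorem \ref{clt}}
Affinity sets that are not ordinary absorb these correlations exactly.

\begin{corollary}\label{cor:perm}
If $\E|Z_i|^r\le1$ for all $i$ and $n(ab)^{r-1}=o(\lambda_n^{r/2})$, for some fixed $r>2$, then $\var(S^n)^{-1/2}S^n\wkto\Nrm(0,I_p)$.
\end{corollary}

\begin{proof}
Take $k=q=\lceil r\rceil-1$. We iterate a swapping construction of the kind used by \citet{Bolt}, and maintain the following property. For each cluster $\gamma$ there are a random element $\omega_\gamma$, independent of $x$, and a set $B_\gamma$ determined by $\omega_\gamma$, such that $|B_\gamma|\le2a|\gamma|$ and $U_\gamma$ is a function of $\omega_\gamma$ and $(x_j)_{j\in B_\gamma}$. At depth one, take $\omega_i$ constant and $B_i=N_i$.

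Condition on $\omega_\gamma$ and write $B=B_\gamma$. Independently of $x$, draw a uniform injection $\iota:B\to\{1,\dots,n\}$. Extend it, by a fixed rule, to a permutation $\rho^{-1}$ that fixes every point outside $B\cup\iota(B)$. Form $x'$ from $x$ by replacing $\pi$ with $\pi'=\pi\circ\rho$ and redrawing the shocks in $B$.

The permutation $\pi'$ is uniform and independent of $\iota$, and $\pi|_B=\pi'\circ\iota$ is a uniform injection given $\pi'$. So, given $\omega_\gamma$, the vector $x'$ has the original law of $x$ and is independent of $(x_j)_{j\in B}$. It follows that $W(x')$ is independent of $U_\gamma$.

At most $2|B|b\le4kab$ of the sets $N_j$ meet $B\cup\iota(B)$. Let the affinity set of $\gamma$ list the corresponding differences $\xi_j(x)-\xi_j(x')$, in increasing order of $j$, padded with zeros to length $4kab$. Then $W-Y_\gamma=W(x')$. Each member depends on $x$ only through the coordinates in $N_j\cup\rho(N_j)$, of which there are at most $2a$. The property therefore passes to the children once $\iota$ and the new shocks are appended to $\omega_\gamma$.

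The listed units $j$ are determined by $(\omega_\gamma,\iota)$, and given this pair both $x$ and $x'$ have the original law. Each member thus has $L^r$ norm at most $2\lambda_n^{-1/2}$. Finally, $\sum_i\E[\xi_iY_i]=\sum_i\E[\xi_iW]=1$. Apply Corollary \ref{cor:full} with $D=4kab$, $s=\lambda_n^{1/2}/2$ and $\alpha=0$.
\end{proof}

For uniformly bounded terms and $\lambda_n\asymp n$, taking $r$ large allows $ab\le n^{1/2-\eta}$ for any $\eta>0$. The choice $r=3$ allows only $ab=o(n^{1/4})$. The exponent $1/2$ cannot be reached. If $\lfloor\sqrt n\rfloor$ outcomes equal one common random sign and the others are independent signs, then $ab\le\sqrt n$ and the limit is not normal.

\subsection{Adaptive Experiments}

\subsubsection{Environment}
Now run the experiment in waves, with $n$ observations in total. Given the past, each wave has the form of Section \ref{sec:perm}, with a fresh permutation and fresh shocks. The functions $g_i$, and so the number treated, may depend on all earlier data. Assume $\E_\tau Z_i=0$, $\E_\tau|Z_i|^r\le1$, and
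\[
\sum_\tau\var_\tau\Big(\Omega_n^{-1/2}\sum_{i\in I_\tau}Z_i\Big)\pto I_p .
\]

\subsubsection{Application of Theorem \ref{clt}}
Carry out the preceding construction in each wave, conditionally on the past. It gives $\sum_{i\in I_\tau}\E_\tau[\xi_iY_i]=\var_\tau(W_\tau)$, so \eqref{norm} holds. By Corollary \ref{cor:full}, the same condition $n(ab)^{r-1}=o(\lambda_n^{r/2})$ yields asymptotic normality. The number and sizes of the waves are unrestricted. For example, one large wave may carry half the variance and many small waves the rest.

\section{Discussion}\label{sec:disc}

Theorem \ref{clt} places affinity sets, Janson's criterion and martingales under one set of conditions. It has limits. The order is fixed as $n$ grows, and \eqref{norm} excludes random limiting variances. The rate in Theorem \ref{rate} concerns a single wave and is optimal over the whole class of arrays. Particular models can converge much faster, and we do not improve the Berry--Esseen bounds of \citet{CSZ} or \citet{Janisch} where those apply. Lastly, our treatment of martingales combines Stein's differential equation with a conditioning argument. Like the proof of \citet{Rollin}, it does not use Stein's method alone.

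\appendix
\section{Proofs of Theorem \ref{clt} and Corollaries \ref{cor:one} and \ref{cor:full}}

All conditional expectations in wave $\tau$ are computed from one regular conditional distribution, given $\F_{\tau-1}$, of the finitely many variables of that wave. Let
\[
\phi_\tau(t)=\E_\tau e^{\ii tW_\tau},\qquad \Phi=\prod_\tau\phi_\tau .
\]
Almost surely, $\Phi$ is a continuously differentiable characteristic function.

\begin{lem}\label{lem:ode}
There is a random polynomial $P(t)=-t^2/2+\sum_{m=3}^ka_m(\ii t)^m$, with real $a_m$, such that almost surely
\[
|\Phi'(t)-P'(t)\Phi(t)|\le2\delta(1+|t|)^k\qquad\text{for all }t\in\mathbb R .
\]
\end{lem}

\begin{proof}
Fix $\tau$ and $\gamma\in\Gamma_\tau$, and let $\ell=k-|\gamma|\ge0$. By Taylor's theorem,
\[
1-e^{-\ii tY_\gamma}=\sum_{m=1}^{\ell}\frac{(-1)^{m+1}}{m!}(\ii tY_\gamma)^m+R_\gamma,\qquad
|R_\gamma|\le2(1+|t|)^{\ell+1}|Y_\gamma|^\ell(1\wedge|Y_\gamma|).
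\]
For every cluster put $h_\gamma=(\ii t)^{|\gamma|-1}\E_\tau[U_\gamma e^{\ii tW_\tau}]$. Substitute
\[
e^{\ii tW_\tau}=e^{\ii t(W_\tau-Y_\gamma)}+(1-e^{-\ii tY_\gamma})e^{\ii tW_\tau},
\]
expand each $Y_\gamma^m$ into products, and center them as in \eqref{child}. This gives
\begin{equation}\label{rec}
h_\gamma=\sum_{\gamma'\text{ child of }\gamma}h_{\gamma'}+\phi_\tau(t)\sum_{m=1}^\ell\frac{(-1)^{m+1}}{m!}\E_\tau[U_\gamma Y_\gamma^m]\,(\ii t)^{|\gamma|+m-1}+e_\gamma ,
\end{equation}
where
\[
e_\gamma=(\ii t)^{|\gamma|-1}\Big(\E_\tau\big[U_\gamma e^{\ii t(W_\tau-Y_\gamma)}\big]+\E_\tau\big[U_\gamma R_\gamma e^{\ii tW_\tau}\big]\Big).
\]
Sum \eqref{rec} over $\Gamma_\tau$. The terms $h_\gamma$ of depths $2,\dots,q$ occur once on each side and cancel. Those of depth one add up to $-\ii\phi_\tau'(t)$. Hence
\[
-\ii\phi_\tau'(t)=\phi_\tau(t)\sum_{m=2}^kb_{\tau,m}(\ii t)^{m-1}+\sum_{m=2}^k(\ii t)^{m-1}\E_\tau\big[V_{\tau,m}e^{\ii tW_\tau}\big]+\sum_{\gamma\in\Gamma_\tau}e_\gamma ,
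\]
where the $b_{\tau,m}$ are real, do not depend on $t$, and satisfy $b_{\tau,2}=\sum_{i\in I_\tau}\E_\tau[\xi_iY_i]$.

Since $\E_\tau V_{\tau,m}=0$, we may replace $e^{\ii tW_\tau}$ in the middle sum by $e^{\ii tW_\tau}-1$, whose modulus is at most $2(1+|t|)(1\wedge|W_\tau|)$. Since $\E_\tau U_\gamma=0$, the first term in $e_\gamma$ is the covariance in Assumption \ref{three}. So the moduli of the last two sums, added over $\tau$, total at most $2(\delta_1+\delta_2+\delta_3)(1+|t|)^k$.

Multiply the identity for wave $\tau$ by $\ii\prod_{l\ne\tau}\phi_l(t)$, which has modulus at most one, and sum over $\tau$. Take $a_m=\sum_\tau b_{\tau,m}/m$. Replacing $\sum_\tau b_{\tau,2}$ by $1$ costs at most $\delta_0|t|$.
\end{proof}

The next lemma is the stability form of Marcinkiewicz's theorem that we need. It assumes neither tightness nor a bound on the coefficients.

\begin{lem}\label{lem:rigid}
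For each $k\ge2$ there are constants $\epsilon_k\in(0,1/e)$ and $c_k,C_k>0$ with the following property. Let $\phi$ be a continuously differentiable characteristic function, and let $P(t)=-t^2/2+\sum_{m=3}^ka_m(\ii t)^m$ with real $a_m$. Suppose that $0<\epsilon\le\epsilon_k$ and
\[
|\phi'(t)-P'(t)\phi(t)|\le\epsilon(1+|t|)^k\qquad\text{for all }t\in\mathbb R .
\]
Put $L=\log(1/\epsilon)$. Then $|a_m|\le C_kL^{1-m/2}$ for $3\le m\le k$, and
\begin{equation}\label{close}
|\phi(t)-e^{-t^2/2}|\le C_kL^{-1/2}|t|^3e^{-t^2/4}+\epsilon|t|(1+|t|)^k\qquad\text{for }|t|\le c_k\sqrt L .
\end{equation}
\end{lem}

\begin{proof}
If the bound on the coefficients were false, there would be a sequence of instances with $L\to\infty$ and $\max_m|a_m|L^{m/2-1}\to\infty$. Limits in Steps 1--3 are along this sequence.

\emph{Step 1: rescaling.} Let $H(x)=\sum_{m=3}^k|a_m|x^m$. The ratio $H(x)/x^2$ increases from $0$ to $\infty$ on $x>0$, so there is $R_0>0$ with $H(R_0)=R_0^2$. Then $|a_m|R_0^{m-2}\le1$ for each $m$, which forces $R_0^2=o(L)$. Put $N=\max(R_0^2,\sqrt L)$, and choose $R\ge R_0$ with $H(R)=N$. We have
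\[
R^2\le N,\qquad N\to\infty,\qquad N=o(L).
\]
Define
\[
Q(z)=\frac1N\Big(\frac{R^2z^2}2+\sum_{m=3}^ka_mR^mz^m\Big),\qquad F(z)=e^{NQ(\ii z)}=e^{P(Rz)} .
\]
The quadratic coefficient of $Q$ is at most $1/2$, and the moduli of its higher coefficients sum to one. So $|Q(z)|\le2\max(1,|z|)^k$. Along a subsequence, $Q$ converges to a real polynomial $Q_*$ of degree at least three.

Let $X$ have characteristic function $\psi(t)=\phi(Rt)$. On $[-1,1]$ we have $e^{-2N}\le|F|\le e^{2N}$ and $|(\psi/F)'|\le\epsilon R(1+R)^ke^{2N}$. As $\psi(0)=F(0)=1$, eventually
\begin{equation}\label{real}
|\psi(t)-F(t)|\le\epsilon R(1+R)^ke^{4N}\le e^{-L/2}\qquad\text{for }-1\le t\le1 .
\end{equation}

\emph{Step 2: extending positive definiteness to complex arguments.} Fix $\varrho\ge1$. Let $J=\lceil\sqrt{NL}\,\rceil$, so that $N=o(J)$ and $J=o(L)$. Let $\ell_0,\dots,\ell_J$ be the Lagrange basis polynomials for the nodes $t_j=j/J$. With $\Lambda=(2e(\varrho+1))^2$, for $|z|\le\varrho$ we have
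\begin{equation}\label{leb}
\sum_j|\ell_j(z)|\le\sum_j\frac{(\varrho+1)^JJ^J}{j!\,(J-j)!}=\frac{(2J(\varrho+1))^J}{J!}\le\Lambda^{J/2}.
\end{equation}
Let $F_J$ be the Taylor polynomial of $F$ at zero of degree $J$. Cauchy's estimate on the circle of radius $B=2e\varrho\Lambda$ gives
\begin{equation}\label{tay}
|F(u)-F_J(u)|\le e^{2NB^k}(e\Lambda)^{-J}\qquad\text{for }|u|\le2\varrho .
\end{equation}
Define the random variables $\zeta(z)=\sum_j\ell_j(z)e^{\ii t_jX}$. Then
\[
\E\big[\zeta(z)\overline{\zeta(w)}\big]=\sum_{j,l}\ell_j(z)\ell_l(\bar w)\,\psi(t_j-t_l).
\]
If $\psi$ is replaced by $F_J$, the right side becomes exactly $F_J(z-\bar w)$, because interpolation reproduces polynomials of degree at most $J$ in each variable. So \eqref{real}--\eqref{tay} give, for $|z|,|w|\le\varrho$ and eventually,
\[
\Big|\E\big[\zeta(z)\overline{\zeta(w)}\big]-F(z-\bar w)\Big|\le\Lambda^Je^{-L/2}+2e^{2NB^k-J}\le e^{-J/2}.
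\]
Since $|F(z-\bar w)|\ge e^{-2N(2\varrho)^k}$ and $N=o(J)$, we conclude that for all fixed $z,w\in\mathbb C$,
\[
\E\big[\zeta(z)\overline{\zeta(w)}\big]=(1+o(1))\,F(z-\bar w).
\]

\emph{Step 3: the contradiction.} For real $x,y$, take $z=y-\ii x/2$ and $w=-\ii x/2$. The Cauchy--Schwarz inequality yields $|F(y-\ii x)|\le(1+o(1))F(-\ii x)$. Take logarithms and divide by $N$ to get
\[
\operatorname{Re}Q_*(x+\ii y)\le Q_*(x)\qquad\text{for all }x,y\in\mathbb R .
\]
Let $az^m$, with $m\ge3$, be the leading term of $Q_*$. Letting $x+\ii y$ tend to infinity along the ray of angle $\theta$ gives $a\cos m\theta\le a\cos^m\theta$. Take $\theta=2\pi/m$ if $a>0$ and $\theta=\pi/m$ if $a<0$. The left side is then $|a|$, while $|\cos\theta|<1$. This contradiction proves the bound on the coefficients.

\emph{Step 4: proof of \eqref{close}.} By that bound, for small enough $c_k$ and $|t|\le c_k\sqrt L$,
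\[
|P'(t)+t|\le Ct^2/\sqrt L\le|t|/2 .
\]
In this range $\operatorname{Re}P$ therefore decreases as $t$ moves away from zero, and
\begin{equation}\label{duh}
|\phi(t)-e^{P(t)}|=\Big|\int_0^te^{P(t)-P(u)}(\phi'-P'\phi)(u)\,du\Big|\le\epsilon|t|(1+|t|)^k .
\end{equation}
Also $|P(t)+t^2/2|\le\min(C|t|^3/\sqrt L,\ t^2/4)$, so $|e^{P(t)}-e^{-t^2/2}|\le CL^{-1/2}|t|^3e^{-t^2/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Fix $c$ and $t$. For each small $\epsilon>0$, the event $\{2\delta\le\epsilon\}$ has probability tending to one. On this event, Lemmas \ref{lem:ode} and \ref{lem:rigid} show that $\Phi(t)$ satisfies \eqref{close}. The right side of \eqref{close} tends to zero with $\epsilon$, so $\Phi(t)\pto e^{-t^2/2}$.

The rest is the standard conditioning argument. Let $\Pi_\tau=\prod_{l\le\tau}\phi_l(t)$, with $\Pi_0=1$. This is $\F_{\tau-1}$-measurable, and $|\Pi_\tau|$ is nonincreasing in $\tau$. Let $\nu$ be the largest $\tau\le T$ with $|\Pi_\tau|\ge\frac12e^{-t^2/2}$. Then $\{\nu\ge\tau\}\in\F_{\tau-1}$, and so
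\[
M_\tau=\exp\Big(\ii t\sum_{l\le\tau\wedge\nu}W_l\Big)\Big/\,\Pi_{\tau\wedge\nu}
\]
is a martingale with mean one, bounded by $2e^{t^2/2}$. Since $\Pi_T=\Phi(t)\pto e^{-t^2/2}$, we have $\mathrm P(\nu=T)\to1$ and $e^{\ii tW}-e^{-t^2/2}M_T\pto0$. Bounded convergence gives $\E e^{\ii tW}\to e^{-t^2/2}$. This holds for every $t$ and every unit vector $c$, so the Cram\'er--Wold device completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
Take $q=1$ and $Y_i=c'\tilde Z_{\A_i}$. Then $\delta_0=0$, and $\delta_1$ is at most the sum in (i). By \eqref{Vone}, (ii) and the Cauchy--Schwarz inequality, $\delta_2\to0$. Finally,
\[
\big|\E[\xi_ie^{\ii t(W-Y_i)}]\big|=\Big|\E\Big[\E[\xi_i\mid\mathbf Z_{-i}]\big(e^{\ii tc'\tilde{\mathbf Z}_{-i}}-1\big)\Big]\Big|\le|t|\,\E\big[|\tilde{\mathbf Z}_{-i}|\,|\E[\tilde Z_i\mid\mathbf Z_{-i}]|\big],
\]
so $\delta_3$ is at most the sum in (iii).
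\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:full}]
We use the inequality of \citet{Dav}. If $A$ and $B$ have strong mixing coefficient at most $\alpha$, and $1<u,v\le\infty$ satisfy $1/u+1/v<1$, then
\begin{equation}\label{dav}
|\cov(A,B)|\le C\alpha^{1-1/u-1/v}\|A\|_u\|B\|_v .
\end{equation}

All norms below are conditional on the past. The degree of a cluster is at least its depth, so $\delta_2=0$. A cluster of degree $m$ is specified by its root, a composition of $m-1$, and $m-1$ members of affinity sets. There are thus at most $2^mnD^{m-1}$ of them. By induction and H\"older's inequality, each has $\|U_\gamma\|_{r/m}\le(2/s)^m$. Also $\|Y_\gamma\|_r\le D/s$.

Since $0<r-k\le1$, we have $|Y_\gamma|^{k-m}(1\wedge|Y_\gamma|)\le|Y_\gamma|^{r-m}$. H\"older's inequality then gives
\[
\delta_1\le\sum_{m=1}^k2^mnD^{m-1}(2/s)^m(D/s)^{r-m}\le C_r\,nD^{r-1}s^{-r}.
\]
By \eqref{dav} with $u=r/m$ and $v=\infty$, we have $\delta_3\le C_r\sum_{m=1}^knD^{m-1}s^{-m}\alpha^{1-m/r}$. The $m$th term equals $(n\alpha^{1-1/r}/s)^\theta(nD^{r-1}/s^r)^{1-\theta}$ with $\theta=(r-m)/(r-1)\in(0,1]$. This proves \eqref{full}.
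\end{proof}

\section{Proofs of Theorem \ref{rate} and Proposition \ref{need}}

There is now a single wave, and we drop $\tau$. Both negative results come from one construction.

\begin{lem}\label{lem:build}
Let $f$ be a probability density and $u$ a real function, both smooth and compactly supported. Put $\rho(w)=wf(w)+f'(w)+u''(w)$. Take $k\ge3$ and $q=1$. For $0<h<1$ there is a finite family of bounded centered variables $\xi_i$, with ordinary affinity sets, such that $\sum_i\E[\xi_iY_i]=1$ and the following hold as $h\to0$.
\begin{itemize}
\item[(a)] The sum $W$ is uniformly bounded and converges in law to $f$ shifted to have mean zero.
\item[(b)] $\sum_i\E[|\xi_i||Y_i|^k]\to0$.
\item[(c)] $\E V_2^2\to0$, $\E|V_3|\to\|u-f\int u\|_1$, and $\E|V_m|\to0$ for $m\ge4$.
\item[(d)] $\limsup\sum_i\E\big|\E[\xi_i\mid W-Y_i]\big|\le6\|\rho\|_1$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $A$ so that $f$ and $u$ vanish outside $[-A+1,A-1]$. Let $X$ have density $f_h=(1-h)f+\frac h{2A}\mathbf 1_{[-A,A]}$. Let $(s_1,s_2,s_3)$ be a uniform random ordering of $(-1,0,1)$, independent of $X$. With $v=f+2u'$, define
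\[
g_{\pm1}=\frac u{h^2}\pm\frac v{2h},\qquad g_0=-\frac{2u}{h^2},\qquad G_l=\frac{g_{s_l}(X-hs_l)}{f_h(X)}\quad(l=1,2,3).
\]
Each $G_l$ is bounded, and $\sum_l\E|G_l|=O(h^{-2})$. For any bounded measurable $\varphi$,
\begin{equation}\label{orth}
\E[G_l\,\varphi(X-hs_l)]=\frac13\int(g_{-1}+g_0+g_1)\,\varphi=0 .
\end{equation}
Moreover, $\sum_lG_l(hs_l)^j=\theta_j(X)/f_h(X)$, where $\theta_j(w)=\sum_{s=-1}^1(hs)^jg_s(w-hs)$. These functions vanish outside $[-A,A]$. Taylor's theorem gives, uniformly in $w$,
\begin{equation}\label{theta}
\begin{gathered}
\theta_0=u''-v'+O(h)=wf-\rho+O(h),\qquad\theta_1=v-2u'+O(h)=f+O(h),\\
\theta_2=2u+O(h),\qquad\theta_j=O(h)\quad(j\ge3).
\end{gathered}
\end{equation}
Also $\int\theta_1=\int v=1$ exactly. Put $\Delta=X-\E X-\sum_lG_l$. Since $\int wf=\int\rho$,
\[
\E|\Delta|\le|\E X|+\|wf_h-\theta_0\|_1\le2\|\rho\|_1+O(h).
\]

Choose an integer $M$ with $|G_l|\le Mh$ for all $l$, and put $H_l=hs_l-G_l/M$, so that $|H_l|\le2h$. The family consists of $M$ copies of each $G_l/M$, the six variables $\pm H_l$, and the three variables $\Delta,\Delta,-\Delta$. All are centered, by \eqref{orth}, and their sum is $W=X-\E X$. This proves (a).

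The affinity set of a copy of $G_l/M$ consists of that copy and $H_l$, so its sum is $hs_l$. The affinity set of each of the other nine variables consists of itself and its negative, so its sum is zero. Thus $\sum_i\xi_iY_i^j=\theta_j(X)/f_h(X)$ for $j\ge1$, and in particular $\sum_i\E[\xi_iY_i]=1$.

The sum in (b) is $O(h^{k-2})$. Since $f_h\ge h/(2A)$ on $[-A,A]$, we have $\E V_2^2=\int(\theta_1-f_h)^2/f_h=O(h)$. The rest of (c) follows from \eqref{theta} and
\[
(m-1)!\,\E|V_m|=\Big\|\theta_{m-1}-f_h\int\theta_{m-1}\Big\|_1 .
\]
By \eqref{orth}, the copies of $G_l/M$ contribute nothing to (d). The other nine variables contribute at most $12h+3\E|\Delta|$.
\end{proof}

Letting $h\to0$ slowly and padding with zeros turns these families into rows of a triangular array.

\begin{proof}[Proof of Proposition \ref{need}]
The function $wf+f'$ has integral zero and first moment zero. So
\[
u(w)=-\int_{-\infty}^w(w-x)\big(xf(x)+f'(x)\big)\,dx
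\]
is smooth and compactly supported, and $\rho=0$. Apply Lemma \ref{lem:build} with $k=3$. Part (b) gives (i), and part (c) gives (ii) for $m=1$. Part (d) gives (iii), because $W-Y_i$ is uniformly bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
(a) Here $\Phi$ is the characteristic function of $W$. Esseen's smoothing inequality states that, for every $K>0$,
\[
d_K(W)\le C\int_{-K}^K\frac{|\Phi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac CK .
\]
If $2\delta>\epsilon_k$, the first claim is trivial. If $0<2\delta\le\epsilon_k$, use \eqref{close} with $\epsilon=2\delta$ and $K=c_k\sqrt L$. This gives
\[
d_K(W)\le CL^{-1/2}+Ce^{-L}L^{(k+1)/2}\le C'L^{-1/2}.
\]
If $\delta=0$, the same bound holds for every small $\epsilon$, so $d_K(W)=0$.

For $k=2$ we have $P(t)=-t^2/2$. The identity in \eqref{duh} then gives, for all $t$,
\[
|\Phi(t)-e^{-t^2/2}|\le4\delta\,e^{-t^2/2}\int_0^{|t|}(1+x^2)e^{x^2/2}\,dx=4\delta|t| .
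\]
Take $K=\delta^{-1/2}$.

(b) Let $a>0$ be small. The constants below do not depend on $a$. With $\mathrm{Ai}$ the Airy function, put
\[
y(w)=e^{w/(2a)}\,\mathrm{Ai}\Big(a^{-1/3}\Big(w+\frac1{4a}\Big)\Big).
\]
The equation $\mathrm{Ai}''(z)=z\,\mathrm{Ai}(z)$ gives $wy+y'-ay''=0$. For $z\ge1$ we have the classical estimates $\mathrm{Ai}(z)\asymp z^{-1/4}e^{-2z^{3/2}/3}$ and $|\mathrm{Ai}'(z)|\le Cz^{1/2}\mathrm{Ai}(z)$. For $|aw|\le1/8$, they give
\[
y(w)\asymp a^{1/3}e^{\Psi(aw)/a^2},\qquad|y'(w)|\le\frac Ca\,y(w),\qquad\text{where }\Psi(x)=\frac x2-\frac23\Big(x+\frac14\Big)^{3/2}.
\]
The function $\Psi$ is strictly concave, and $\Psi'(0)=0$.

Fix a smooth $\chi\ge0$ that equals one on $[-\frac1{16},\frac1{16}]$ and vanishes outside $[-\frac18,\frac18]$. Let $f(w)=\chi(aw)y(w)/\mathcal Z$, with $\mathcal Z$ chosen to make $f$ a density. Integrating over $|w|\le1$ shows that $\mathcal Z\ge ca^{1/3}e^{\Psi(0)/a^2}$. Take $u=-af$, so that $u-f\int u=0$. Then
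\[
\rho=wf+f'-af''=\mathcal Z^{-1}\big(a\chi'(aw)\,y-2a^2\chi'(aw)\,y'-a^3\chi''(aw)\,y\big).
\]
This vanishes unless $\frac1{16}\le|aw|\le\frac18$, and there $\Psi(aw)\le\Psi(0)-c$. Hence $\|\rho\|_1\le Ce^{-c/a^2}$.

Let $X$ have density $f$, and let $g(w)=e^{-w^2/2}$. Integration by parts gives
\[
\E[Xg(X)-g'(X)]=a\,\E g''(X)+\int g\rho .
\]
The functions $wg-g'$ and $g''$ have finite total variation. Their expectations under $f$ therefore differ from their standard normal expectations by at most $Cd_K(X)$. Those normal expectations are $0$ and $-2^{-3/2}$. It follows that
\[
C(1+a)\,d_K(X)\ge2^{-3/2}a-\|\rho\|_1 .
\]
Since $|\E X|\le\|\rho\|_1$, we get $d_K(X-\E X)\ge ca$ for small $a$.

Now apply Lemma \ref{lem:build}. The sums in its parts (b) and (d) bound $\delta_1$ and $\delta_3$, and part (c) gives $\delta_2\to0$. For small enough $h=h(a)$ we thus have $\delta\le Ce^{-c/a^2}$ and $d_K(W)\ge ca/2$. The first inequality gives $1/\sqrt{\log(2+1/\delta)}\le Ca$. Letting $a\to0$ completes the proof.
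\end{proof}

\end{document}
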